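\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\Om}{\Omega}
\newcommand{\ph}{\varphi}
\newcommand{\tht}{\theta}
\newcommand{\e}{\mathrm e}
\newcommand{\dif}{\,\mathrm d}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}

\begin{document}

\title{\bf Sharp spectral estimates for distributed order FDE matrices on convex domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
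\maketitle

\begin{abstract}
\noindent Bogoya, Grudsky, Serra-Capizzano, and Tablino-Possio located the normalized
smallest eigenvalue of certain large Toeplitz matrices, coming from distributed order
fractional differential equations (FDEs), between $2.2945$ and $12.9301$, and asked for an
extension to several dimensions. We find the best possible bounds on bounded convex domains
in terms of the first Dirichlet eigenvalue $\la$ of the Laplacian. The main result holds
for every positive mixture of fractional Laplacians of orders in $(0,2]$, and more generally
for every complete Bernstein function of the Laplacian: the smallest eigenvalue on the
domain is at least the smallest eigenvalue on the interval with the same $\la$. This is
optimal for each operator and in each dimension. As a consequence, for the first eigenvalue
on convex domains, the constant $1/2$ of Chen and Song is replaced by the sharp one,
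approximately $0.5787$. For the $d$-level versions of the FDE matrices on convex domains
with $\la=\pi^2$, the optimal lower constant is the same for all $d$ and equals the
one-level limit, numerically about $5.07$. In the isotropic case, the optimal
dimension-free upper constant is $\pi(\pi-1)/\log\pi\approx5.8774$.\\[2ex]
\textbf{Subclass:} MSC 15B05, 15A18, 26A33, 35P15
\end{abstract}

\section{Introduction}

A distributed order fractional differential equation (FDE) superposes derivatives of many
orders. Its discretization on a uniform grid gives dense matrices of Toeplitz type whose
generating function changes with the mesh size \cite{BoGr21,MaSe21}, and such equations are
also solved on convex domains in several variables \cite{FaLi18}. The conditioning of these
matrices is governed by the smallest eigenvalue. No closed formula for it is available,
whereas the first eigenvalue of the ordinary Laplacian is well understood. It is therefore
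natural to ask exactly how much the latter says about the former.

Our starting point is the work of Bogoya, Grudsky, Serra-Capizzano, and Tablino-Possio
\cite{BoGS21}, who considered
\begin{equation}\label{eq:fn}
A_n\coloneqq T_n(f_n),\qquad
f_n(\tht)\coloneqq\sum_{j=0}^{n-1}h^{jh}|\tht|^{2-jh},\qquad h\coloneqq\frac1n .
\end{equation}
Up to $O(1/n)$, they bounded $n\la_1(A_n)$ from above by $k_1\approx12.9301$, testing with
the ground state of the discrete Laplacian, and from below by $k_2\approx2.2945$. They
proposed the $d$-level setting as an open challenge.

The continuous counterpart is the smallest eigenvalue $\mu(\ph,\Om)$ of $\ph(-\Delta)$ on
functions vanishing outside $\Om\subset\bR^d$. Here $\ph$ is a complete Bernstein function
with $\ph(0)=0$, for instance a positive mixture of the powers $z^{\alpha/2}$,
$0<\alpha\le2$. Let $\la(\Om)$ be the first Dirichlet eigenvalue of $-\Delta$. For bounded
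convex $\Om$, Chen and Song \cite{ChSo05} proved
\begin{equation}\label{eq:CS}
\tfrac12\,\ph(\la(\Om))\le\mu(\ph,\Om)\le\ph(\la(\Om)),
\end{equation}
together with the analogue for higher eigenvalues; see also \cite{De04} and the survey
\cite{Fr18}. For the fractional Laplacian, an optimal lower bound in terms of the inradius
is given in \cite{BaLa01,Me02}.

In this note we obtain the optimal form of the left inequality in \eqref{eq:CS}, separately
for every $\ph$ and every $d$. For bounded convex $\Om$ we prove
\begin{equation}\label{eq:main}
\mu(\ph,\Om)\ge\mu\big(\ph,(0,\pi/\sqrt{\la(\Om)}\,)\big),
\end{equation}
where the right side refers to the one-dimensional operator. Boxes approaching a slab show
that \eqref{eq:main} cannot be improved, and cubes of growing dimension do the same for the
right inequality in \eqref{eq:CS}. We then transfer the estimate to matrices. For the
$d$-level versions of \eqref{eq:fn} on convex domains with $\la(\Om)=\pi^2$, the one-level
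matrices of \cite{BoGS21} turn out to be asymptotically extremal in all dimensions.

The proof uses the vector field method of Hersch and Protter \cite{He60,Pr81} and the
log-concavity theorem of Brascamp and Lieb \cite{BrLi76}. Della Pietra \cite{DP26} has
recently combined log-concavity with a vector field built from one-dimensional
eigenfunctions, in order to compare the first eigenvalues of two $p$-Laplacians. The
additional difficulty here is nonlocality. The operator $\ph(-\Delta)$ is a superposition
of resolvents, and estimating them one at a time loses the sharp constant. We use one vector
field for each resolvent and couple the fields through an averaging inequality
(Lemma~\ref{lm:avg}), whose weight is the same for all of them.

The note is organized as follows. Section~\ref{sc:sol} contains the setting, the bounds,
their optimality, and the matrix results. Section~\ref{sc:ex} compares constants and shows
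that neither convexity nor the restriction on the orders can be dropped.
Section~\ref{sc:final} lists open problems.

\section{The problem and its solution}\label{sc:sol}

Let $\ph_a(z)\coloneqq z/(z+a^2)$ for $a>0$. We denote by $\cB$ the class of nonzero
functions
\begin{equation}\label{eq:CBF}
\ph(z)=\beta z+\int_{(0,\infty)}\ph_a(z)\dif\nu(a),\qquad z\ge0,
\end{equation}
where $\beta\ge0$ and $\nu$ is a nonnegative measure with
$\int(1+a^2)^{-1}\dif\nu<\infty$. These are the nonzero complete Bernstein functions
vanishing at the origin \cite{ScSo12}. They are continuous, strictly increasing, and
concave. Hence they are subadditive and satisfy $\ph(tz)\le t\ph(z)$ for $t\ge1$. Since
\[
z^{\alpha/2}=\frac{2\sin(\pi\alpha/2)}{\pi}\int_0^\infty\ph_a(z)\,a^{\alpha-1}\dif a,
\qquad0<\alpha<2,
\]
the class $\cB$ contains every mixture of the powers $z^{\alpha/2}$, $0<\alpha\le2$, with
respect to a finite positive measure.

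By a \emph{convex domain} we mean a nonempty bounded open convex subset of $\bR^d$,
$d\ge1$. Functions in $L^2(\Om)$ are real-valued and extended by zero, $\|\cdot\|$ is the
$L^2$ norm, and $\hat F$ is the unitary Fourier transform. Put
\begin{gather*}
\cE_\ph(F)\coloneqq\int_{\bR^d}\ph(|\xi|^2)|\hat F(\xi)|^2\dif\xi,\qquad
\mu(\ph,\Om)\coloneqq\inf\{\cE_\ph(F)\colon F\in L^2(\Om),\ \|F\|=1\},\\
\La_\ph(\la)\coloneqq\mu\big(\ph,(0,\pi/\sqrt\la\,)\big).
\end{gather*}
The number $\mu(\ph,\Om)$ is positive, because $|\hat F|^2\le(2\pi)^{-d}|\Om|$ when
$\|F\|=1$. It is invariant under translations, does not increase when $\Om$ grows, and
satisfies
\begin{equation}\label{eq:scale}
\mu(\ph,t\Om)=\mu\big(\ph(t^{-2}\,\cdot),\Om\big)\quad(t>0),\qquad
\mu(\ph,t\Om)\ge t^{-2}\mu(\ph,\Om)\quad(t\ge1).
\end{equation}
The class $\cB$ is invariant under dilations, so the first relation allows us to assume
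$\la(\Om)=1$ when proving a statement for all $\ph\in\cB$.

For a convex domain the infimum may be taken over $C_c^\infty(\Om)$. Indeed, suppose that
$0\in\Om$ and $t>1$. Then $t^{d/2}F(tx)$ has compact support in $\Om$, the same norm as
$F$, and energy at most $t^2\cE_\ph(F)$. Mollification converges in $L^2$ and does not
increase the energy, and we let $t\to1$.

Finally, let $K_a\coloneqq a^2(a^2-\Delta)^{-1}$ on $L^2(\bR^d)$, so that
\begin{equation}\label{eq:Ka}
\cE_{\ph_a}(F)=\|F\|^2-\langle K_aF,F\rangle .
\end{equation}
For $d=1$, $K_a$ is the convolution with $\frac a2\e^{-a|x|}$.

\subsection{Upper bound for $\mu(\ph,\Om)$}

The following bound is known \cite{ChSo05}. Its optimality is proved in
Theorem~\ref{th:sharp}.

\begin{theorem}\label{th:U}
For $\ph\in\cB$ and every bounded open $\Om\neq\emptyset$ we have
$\mu(\ph,\Om)\le\ph(\la(\Om))$.
\end{theorem}

\begin{proof}
If $F\in H^1(\bR^d)$ and $\|F\|=1$, then Jensen's inequality for the probability measure
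$|\hat F|^2\dif\xi$ gives
\begin{equation}\label{eq:Jensen}
\cE_\ph(F)\le\ph(\|\nabla F\|^2).
\end{equation}
Take for $F$ the first Dirichlet eigenfunction of $-\Delta$.
\end{proof}

\subsection{Three auxiliary results}

We first study the one-dimensional problem on $I\coloneqq(-\frac\pi2,\frac\pi2)$, for which
$\la(I)=1$, with a rational function
\begin{equation}\label{eq:rat}
\ph=\sum_{j=1}^m\nu_j\ph_{a_j},\qquad \nu_j>0,\quad0<a_1<\dots<a_m .
\end{equation}
Write $\La\coloneqq\La_\ph(1)$ and $S\coloneqq\sum_j\nu_j$. The compression of
$\sum_j\nu_jK_{a_j}$ to $L^2(I)$ is compact and self-adjoint, and its kernel is strictly
positive. By \eqref{eq:Ka} its largest eigenvalue is $S-\La>0$. By the Perron--Jentzsch
theorem this eigenvalue is simple and has a positive eigenfunction $v$, which is then even.
The functions $v_j\coloneqq K_{a_j}v$ are positive, even, of class $C^1(\bR)$, and satisfy
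$|v_j'|\le a_jv_j$. On $I$ we have
\begin{equation}\label{eq:sys}
-v_j''=a_j^2(v-v_j),\qquad\sum_{j=1}^m\nu_jv_j=(S-\La)v .
\end{equation}
This is a linear system with constant coefficients for $v_1,\dots,v_m$. Thus the
restrictions of $v$ and $v_j$ to $I$ extend to smooth positive functions on $\overline I$.
Put $p_j\coloneqq-v_j'/v_j$.

\begin{lemma}\label{lm:p}
On $[0,\frac\pi2)$ each $p_j$ is nondecreasing and satisfies
$0\le p_j(x)\le\min\{a_j,\tan x\}$.
\end{lemma}

The first step of the proof shows that $v$ is concave. That fact is a case of the
superharmonicity of nonlocal ground states proved by De Nitti, Fern\'andez-Real, Grube, and
Prasad \cite{DeFe26}. We need the explicit identity \eqref{eq:cosh}, which we derive with
the divided difference used by Kwa\'snicki \cite{Kw11}.

\begin{proof}
By Theorem~\ref{th:U}, $\La=\ph(\omega^2)$ for some $\omega\in(0,1]$. Let $E$ be equal to
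$\sum_j\nu_jv_j$ outside $I$ and to zero on $I$. It is even, nonnegative, and exponentially
decaying. By \eqref{eq:sys} we have $(S-\La)v-\sum_j\nu_jv_j=-E$ almost everywhere on
$\bR$, that is,
\begin{equation}\label{eq:E}
(\ph(\xi^2)-\La)\,\hat v(\xi)=-\hat E(\xi).
\end{equation}
Consider
\[
q(z)\coloneqq\frac{\ph(z)-\La}{z-\omega^2}
=\sum_{j=1}^m\frac{\nu_ja_j^2}{(\omega^2+a_j^2)(z+a_j^2)} .
\]
We have $q'<0$ on the real line away from the poles. Hence the $m-1$ zeros $-\tau_k^2$ of
$q$ are simple, with $a_k<\tau_k<a_{k+1}$, and
\[
\frac1{q(z)}=C_1z+C_0-\sum_{k=1}^{m-1}\frac{\delta_k}{z+\tau_k^2},\qquad
\delta_k=-\frac1{q'(-\tau_k^2)}>0 .
\]
Dividing \eqref{eq:E} by $q(\xi^2)$ we obtain, in the sense of distributions,
\[
-v''-\omega^2v=C_1E''-C_0E+\sum_{k=1}^{m-1}\frac{\delta_k}{2\tau_k}\,
\e^{-\tau_k|\cdot|}*E .
\]
Since $E$ is even and vanishes on $I$, for $x\in I$ this reads
\begin{equation}\label{eq:cosh}
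-v''(x)=\omega^2v(x)+\sum_{k=1}^{m-1}c_k\cosh(\tau_kx),\qquad
c_k=\frac{\delta_k}{\tau_k}\int_{\pi/2}^\infty\e^{-\tau_ky}E(y)\dif y\ge0 .
\end{equation}
Thus $v$ is concave on $I$ and nonincreasing on $[0,\frac\pi2)$, and its extension by zero
is log-concave. The convolution of two log-concave functions is log-concave \cite{Pr73}.
Therefore $v_j$ is log-concave and $p_j$ is nondecreasing. Also $p_j(0)=0$ and
$p_j\le a_j$.

It remains to prove $p_j(x)\le\tan x$. For a smooth even function $y$ on $\overline I$, let
\[
W_y\coloneqq y'\cos x+y\sin x=\Big(\frac y{\cos x}\Big)'\cos^2x .
\]
Then $W_y'=(y''+y)\cos x$, $W_y(0)=0$, and $W_y(\frac\pi2)=y(\frac\pi2)$. We use the
following observation twice. If, on some interval, $W_y'$ is the product of a positive
function and a nonincreasing one, then $W_y'$ can change sign only from $+$ to $-$. The
minimum of $W_y$ on that interval is then attained at an endpoint.

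By \eqref{eq:cosh}, the function $v''+v=(1-\omega^2)v-\sum_kc_k\cosh(\tau_kx)$ is
nonincreasing on $(0,\frac\pi2)$. Hence $W_v\ge0$ there, and $v/\cos x$ is nondecreasing.
Now suppose that $W_{v_j}$ is negative somewhere in $(0,\frac\pi2)$, and let $(x_1,x_2)$ be
a component of the set where this happens. Then $W_{v_j}(x_1)=W_{v_j}(x_2)=0$, and
$v_j/\cos x$ decreases on $(x_1,x_2)$. By \eqref{eq:sys},
\[
W_{v_j}'=\Big\{(1+a_j^2)\frac{v_j}{\cos x}-a_j^2\frac{v}{\cos x}\Big\}\cos^2x,
\]
and the expression in braces is nonincreasing on $(x_1,x_2)$. So $W_{v_j}\ge0$ on this
interval, a contradiction. We conclude that $W_{v_j}\ge0$ on $[0,\frac\pi2)$, which is the
required inequality.
\end{proof}

The next lemma is the averaging inequality. Let
\[
N(\rho)\coloneqq\int_0^\rho\cos^2x\dif x=\frac{\rho+\sin\rho\cos\rho}2 .
\]

\begin{lemma}\label{lm:avg}
Let $0<\rho<\frac\pi2$, and let $p\in C^1[0,\rho]$ satisfy $p(0)=0$ and
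$p(x)\le p(\rho)\le\tan\rho$ for all $x\in[0,\rho]$. Then
\[
\frac{p(\rho)}{\sin\rho\cos\rho}-p(\rho)^2\ge
\frac1{N(\rho)}\int_0^\rho\big(p'(x)-p(x)^2\big)\cos^2x\dif x .
\]
\end{lemma}

\begin{proof}
Denote the integral by $\mathcal I(p)$, and write $H\coloneqq p(\rho)=\tan\eta$ with
$0\le\eta\le\rho$. Integration by parts gives
\[
\mathcal I(p)=H\cos^2\rho+\int_0^\rho\sin^2x\dif x
-\int_0^\rho(\tan x-p(x))^2\cos^2x\dif x .
\]
The same identity holds for the Lipschitz function $p_*(x)\coloneqq\min\{\tan x,H\}$, which
has the same values as $p$ at both endpoints. Since $p\le H$, we have
$|\tan x-p_*|\le|\tan x-p|$. Moreover, $p_*'-p_*^2$ equals $1$ on $(0,\eta)$ and $-H^2$ on
$(\eta,\rho)$. Therefore
\[
\mathcal I(p)\le\mathcal I(p_*)=(1+H^2)N(\eta)-H^2N(\rho).
\]
If $\eta=0$ we are done. Otherwise we use that $x/\sin2x$ increases on $(0,\frac\pi2)$:
\[
(1+H^2)N(\eta)=H\Big(\frac12+\frac\eta{\sin2\eta}\Big)
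\le H\Big(\frac12+\frac\rho{\sin2\rho}\Big)=\frac{H\,N(\rho)}{\sin\rho\cos\rho}.\qedhere
\]
\end{proof}

The last lemma is the classical vector field estimate, written for the resolvent in the
whole space.

\begin{lemma}\label{lm:field}
Let $D\subset\bR^d$ be a bounded open convex polytope with outer normal $\mathbf n$, and
let $a>0$. Suppose that $X\in C^1(\overline D;\bR^d)$ satisfies $X\cdot\mathbf n\le a$ on
the facets of $D$, and that $w\coloneqq a^2+\dv X-|X|^2>0$ on $\overline D$. Then
\[
\langle K_aF,F\rangle\le\int_D\frac{a^2}{w}\,F^2\dif x\qquad\text{for all }F\in L^2(D).
\]
\end{lemma}

\begin{proof}
Let $G\in C_c^\infty(\bR^d)$. Expanding $\int_D|\nabla G+GX|^2\ge0$ and using the
divergence theorem, we get
\[
\int_DwG^2\le\int_D\big(|\nabla G|^2+a^2G^2\big)+a\int_{\partial D}G^2 .
\]
For $y$ in the relative interior of a facet,
\[
aG(y)^2=-2a\int_0^\infty(G\,\partial_{\mathbf n}G)(y+t\mathbf n)\dif t
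\le\int_0^\infty\big(|\nabla G|^2+a^2G^2\big)(y+t\mathbf n)\dif t .
\]
These rays lie outside $D$. They are pairwise disjoint, because $y$ is the unique point of
$\overline D$ nearest to $y+t\mathbf n$. Integrating over the facets gives
$\int_DwG^2\le\int_{\bR^d}(|\nabla G|^2+a^2G^2)$. Consequently,
\begin{align*}
\langle(a^2-\Delta)^{-1}F,F\rangle
&=\sup_G\Big\{2\langle F,G\rangle-\int_{\bR^d}\big(|\nabla G|^2+a^2G^2\big)\Big\}\\
&\le\sup_G\int_D(2FG-wG^2)\le\int_D\frac{F^2}w .\qedhere
\end{align*}
\end{proof}

\subsection{Lower bound for $\mu(\ph,\Om)$}

We use the following theorem of Brascamp and Lieb \cite[Theorem 6.1]{BrLi76}: the positive
first Dirichlet eigenfunction of $-\Delta$ on a bounded convex domain is log-concave.

\begin{theorem}\label{th:L}
For every $d\ge1$, every convex domain $\Om\subset\bR^d$, and every $\ph\in\cB$ we have
\[
\mu(\ph,\Om)\ge\La_\ph(\la(\Om)).
\]
\end{theorem}

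\begin{proof}
We may assume that $\la(\Om)=1$. In the first three steps $\ph$ has the form
\eqref{eq:rat}, and $\La,S,v,v_j,p_j$ are as above.

\emph{Step 1: the vector fields.} Let $u>0$ be the first Dirichlet eigenfunction of
$-\Delta$ on $\Om$. It is smooth in $\Om$, where we define
\[
Y\coloneqq-\nabla\log u,\qquad M\coloneqq-\nabla^2\log u,\qquad
\rho\coloneqq\arctan|Y|\in[0,\tfrac\pi2).
\]
The matrix $M$ is the Jacobian of $Y$, and it is positive semidefinite by log-concavity.
From $-\Delta u=u$ we obtain
\begin{equation}\label{eq:tr}
\tr M=1+|Y|^2=\cos^{-2}\rho .
\end{equation}
Let $\Phi_j(y)\coloneqq p_j(\arctan|y|)\,y/|y|$ for $y\ne0$, let $\Phi_j(0)\coloneqq0$, and
put $X_j\coloneqq\Phi_j(Y)$. Where $Y\neq0$, with $e\coloneqq Y/|Y|$, the Jacobian of
$\Phi_j$ is
\[
\Phi_j'(Y)=p_j'(\rho)\cos^2\rho\;ee^{\top}+p_j(\rho)\cot\rho\;(\mathrm{Id}-ee^{\top}).
\]
It tends to $p_j'(0)\,\mathrm{Id}$ at the origin. Hence $\Phi_j\in C^1(\bR^d;\bR^d)$ and
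$X_j\in C^1(\Om;\bR^d)$. By Lemma~\ref{lm:p}, $|X_j|=p_j(\rho)\le a_j$. Since
$\dv X_j=\tr(\Phi_j'(Y)M)$, relation \eqref{eq:tr} gives
\begin{equation}\label{eq:div}
\dv X_j=t\,p_j'(\rho)+(1-t)\frac{p_j(\rho)}{\sin\rho\cos\rho},\qquad
t\coloneqq\frac{e^\top Me}{\tr M}\in[0,1],
\end{equation}
where $Y\ne0$. Where $Y=0$ we have $\dv X_j=p_j'(0)$.

\emph{Step 2: a common average.} By \eqref{eq:sys}, the functions
\[
V_j\coloneqq a_j^2+p_j'-p_j^2=a_j^2-\frac{v_j''}{v_j}=a_j^2\,\frac v{v_j}
\]
are positive on $I$ and satisfy
\begin{equation}\label{eq:const}
\sum_{j=1}^m\frac{\nu_ja_j^2}{V_j(y)}=S-\La\qquad\text{for every }y\in I .
\end{equation}
To each $x\in\Om$ we attach a probability measure $P_x$ on $[0,\rho(x)]$. If $Y(x)=0$, it
is the unit mass at $0$. Otherwise it consists of the mass $t$ at $\rho$ and of the density
$(1-t)\cos^2y/N(\rho)$ on $(0,\rho)$. Note that $P_x$ does not depend on $j$.
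Lemma~\ref{lm:p} shows that Lemma~\ref{lm:avg} applies to each $p_j$. Together with
\eqref{eq:div}, this gives
\[
w_j(x)\coloneqq a_j^2+\dv X_j(x)-|X_j(x)|^2\ge\int V_j\dif P_x>0 .
\]
Jensen's inequality for the reciprocal function and \eqref{eq:const} now yield
\begin{equation}\label{eq:key}
\sum_{j=1}^m\frac{\nu_ja_j^2}{w_j(x)}
\le\int\sum_{j=1}^m\frac{\nu_ja_j^2}{V_j}\dif P_x=S-\La
\qquad\text{for every }x\in\Om .
\end{equation}

\emph{Step 3: the rational case.} Let $F\in C_c^\infty(\Om)$. Choose an open convex
polytope $D$ that contains the support of $F$ and satisfies $\overline D\subset\Om$. We
apply Lemma~\ref{lm:field} to each $X_j$ and use \eqref{eq:Ka} and \eqref{eq:key}:
\[
\cE_\ph(F)=S\|F\|^2-\sum_{j=1}^m\nu_j\langle K_{a_j}F,F\rangle
\ge S\|F\|^2-(S-\La)\|F\|^2=\La\|F\|^2 .
\]

\emph{Step 4: the general case.} Let $\ph$ be given by \eqref{eq:CBF}. For a positive
integer $k$, replace $\beta z$ by $\beta k^2z/(z+k^2)$, restrict $\nu$ to $(0,k]$, and
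round each $a$ up to the nearest multiple of $1/k$. For large $k$ this gives a function
$\ph^{(k)}\le\ph$ of the form \eqref{eq:rat}, and $\ph^{(k)}\to\ph$ pointwise by dominated
convergence. By Step 3,
\[
\mu(\ph,\Om)\ge\mu(\ph^{(k)},\Om)\ge\La_{\ph^{(k)}}(1)=\cE_{\ph^{(k)}}(F_k),
\]
where $F_k\in L^2(I)$ is the normalized one-dimensional ground state. Along a subsequence,
$F_k$ converges weakly to some $F\in L^2(I)$ with $\|F\|\le1$, and then
$\hat F_k\to\hat F$ pointwise and boundedly. For $R\ge1$, the monotonicity of $\ph^{(k)}$
gives
\[
\cE_{\ph^{(k)}}(F_k)\ge\int_{-R}^R\ph^{(k)}(\xi^2)|\hat F_k|^2\dif\xi
+\ph^{(k)}(1)\Big(1-\int_{-R}^R|\hat F_k|^2\dif\xi\Big).
\]
Let first $k\to\infty$ and then $R\to\infty$. Since $\ph(1)\ge\La_\ph(1)$ by
Theorem~\ref{th:U}, we obtain
\[
\mu(\ph,\Om)\ge\cE_\ph(F)+\ph(1)(1-\|F\|^2)\ge\La_\ph(1).\qedhere
\]
\end{proof}

\subsection{Optimality of the bounds}

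A \emph{box} is a product of bounded open intervals. If its sides have lengths
$\ell_1,\dots,\ell_d$, then its first Dirichlet eigenvalue is $\pi^2\sum_i\ell_i^{-2}$.

\begin{theorem}\label{th:sharp}
Let $\ph\in\cB$ and $\la>0$.
\begin{enumerate}
\item[(i)] For each $d$, the infimum of $\mu(\ph,\Om)$ over the convex domains
$\Om\subset\bR^d$ with $\la(\Om)=\la$ equals $\La_\ph(\la)$, and it is approached by boxes.
\item[(ii)] If $Q_d\subset\bR^d$ is a cube with $\la(Q_d)=\la$, then
$\mu(\ph,Q_d)\to\ph(\la)$ as $d\to\infty$.
\item[(iii)] Every number in $[\La_\ph(\la),\ph(\la))$ equals $\mu(\ph,\Om)$ for a box
$\Om$ of some dimension with $\la(\Om)=\la$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may take $\la=1$.

(i) The case $d=1$ is trivial. For $d\ge2$ and large $L$, let
$\Om_L\coloneqq(0,\ell)\times(0,L)^{d-1}$, with $\ell>\pi$ chosen so that $\la(\Om_L)=1$.
Take $F_1\in C_c^\infty(0,\pi)$ and $\chi\in C_c^\infty(0,1)$ of unit norm, and let
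$F(x)\coloneqq F_1(x_1)\prod_{i\ge2}L^{-1/2}\chi(x_i/L)$. Subadditivity and
\eqref{eq:Jensen} give
\begin{equation}\label{eq:slab}
\cE_\ph(F)\le\sum_{i=1}^d\int_{\bR^d}\ph(\xi_i^2)|\hat F|^2\dif\xi
\le\cE_\ph(F_1)+(d-1)\,\ph\big(L^{-2}\|\chi'\|^2\big).
\end{equation}
The right side can be made arbitrarily close to $\La_\ph(1)$, and Theorem~\ref{th:L} gives
the opposite inequality.

(ii) Here $Q_d=(-R,R)^d$ with $R=\frac\pi2\sqrt d$. For $a>0$, let
$\kappa=\kappa(a,d)\in(0,\frac\pi{2R})$ solve $\kappa\tan(\kappa R)=a$. The field with
components $\kappa\tan(\kappa x_i)$ satisfies the hypotheses of Lemma~\ref{lm:field} on
$Q_d$, with $w=a^2+d\kappa^2$. By \eqref{eq:Ka}, $\cE_{\ph_a}(F)\ge\ph_a(d\kappa^2)$ for
every $F\in C_c^\infty(Q_d)$ of unit norm. Integrating in $a$ gives
\begin{equation}\label{eq:cube}
\mu(\ph,Q_d)\ge\beta+\int_{(0,\infty)}\ph_a\big(d\,\kappa(a,d)^2\big)\dif\nu(a).
\end{equation}
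For fixed $a$ and $d\to\infty$ we have $\kappa R\tan(\kappa R)=aR\to\infty$. Hence
$\kappa R\to\frac\pi2$, that is, $d\kappa^2\to1$. Fatou's lemma and Theorem~\ref{th:U}
prove (ii).

(iii) The left endpoint is attained for $d=1$. For fixed $d$, the admissible side lengths
form a connected set, namely a simplex in the variables $\ell_i^{-2}$. By domain
monotonicity and \eqref{eq:scale}, $\mu$ depends continuously on them. Now use (i), (ii),
and the intermediate value theorem.
\end{proof}

We can also find the best constant that works for all operators at once.

\begin{theorem}\label{th:c}
For every convex domain $\Om\subset\bR^d$ and every $\ph\in\cB$ we have
\[
\mu(\ph,\Om)\ge c_*\,\ph(\la(\Om)),\qquad
c_*\coloneqq\min_{0\le t\le\pi/2}\Big\{\cos^2t+\frac{4t^2}{\pi^2}\sin^2t\Big\}.
\]
The constant $c_*$ cannot be increased in any dimension. Numerically, $c_*\approx0.5787$.
\end{theorem}

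\begin{proof}
Take $\la(\Om)=1$ and use \eqref{eq:cube} with $d=1$, so that $Q_1=I$. With
$t\coloneqq\pi\kappa/2$ we have $a=\frac{2t}\pi\tan t$, which maps $(0,\frac\pi2)$
bijectively onto $(0,\infty)$. Moreover,
\[
\ph_a(\kappa^2)=\cos^2t=\Big\{\cos^2t+\frac{4t^2}{\pi^2}\sin^2t\Big\}\ph_a(1)
\ge c_*\ph_a(1).
\]
Since $c_*\le1$, this gives $\La_\ph(1)\ge c_*\ph(1)$, and Theorem~\ref{th:L} proves the
inequality.

The expression in braces equals $1$ at both endpoints and is smaller in between, so its
minimum is attained at an interior point $t$. Take the corresponding $a$ and $\kappa$. Let
$G(x)\coloneqq\cos\kappa x$ on $I$ and $G(x)\coloneqq\e^{-a(|x|-\pi/2)}\cos t$ outside $I$,
and let $F\in L^2(I)$ be the restriction of $G$. Then $G\in C^1(\bR)$ and
$a^2G-G''=(a^2+\kappa^2)F$. By \eqref{eq:Ka},
$\cE_{\ph_a}(F)=\ph_a(\kappa^2)\|F\|^2$. Thus $\La_{\ph_a}(1)=c_*\ph_a(1)$, and
Theorem~\ref{th:sharp}(i) gives the optimality.
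\end{proof}

\subsection{Bounds for the $d$-level matrices}

For a finite nonempty $J\subset\bZ^d$ and a real even $b\in L^1([-\pi,\pi]^d)$, let
$T_J(b)$ be the real symmetric matrix, indexed by $J$, whose $(k,l)$ entry is the $(k-l)$th
Fourier coefficient of $b$. Thus
\[
\langle T_J(b)y,y\rangle=\frac1{(2\pi)^d}\int_{[-\pi,\pi]^d}b(\tht)|\tilde y(\tht)|^2\dif\tht,
\qquad\tilde y(\tht)\coloneqq\sum_{k\in J}y_k\e^{-\mathrm ik\cdot\tht}.
\]
Let $s(\tht)\coloneqq\sum_i4\sin^2(\tht_i/2)\le|\tht|^2$ be the symbol of the discrete
Laplacian. The next estimate is not asymptotic, so $\ph$ may depend on the matrix size in
any way.

\begin{theorem}\label{th:fin}
Let $\ph\in\cB$, $h>0$, and $b(\tht)\ge\ph(h^{-2}s(\tht))$. If a convex domain $\Om$
contains $hk+(-h,h)^d$ for every $k\in J$, then
\[
\frac1{\la_1(T_J(b))}\le\frac1{\mu(\ph,\Om)}+\frac1{\ph(6h^{-2})}
\le\frac1{\La_\ph(\la(\Om))}+\frac1{\ph(6h^{-2})} .
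\]
\end{theorem}

\begin{proof}
By \eqref{eq:scale} we may take $h=1$. Let $y$ be a real unit eigenvector for
$\la_1=\la_1(T_J(b))>0$. Its interpolant
$F(x)\coloneqq\sum_{k\in J}y_k\prod_i(1-|x_i-k_i|)_+$ belongs to $L^2(\Om)$, and
\[
|\hat F(\xi)|^2=(2\pi)^{-d}|\tilde y(\xi)|^2\psi(\xi),\qquad
\psi(\xi)\coloneqq\prod_{i=1}^d\Big(\frac{\sin(\xi_i/2)}{\xi_i/2}\Big)^4 .
\]
The classical sums $\sum_l(x+\pi l)^{-2}=\sin^{-2}x$ and
$\sum_l(x+\pi l)^{-4}=\sin^{-4}x-\frac23\sin^{-2}x$ give
\begin{gather*}
\Psi(\tht)\coloneqq\sum_{l\in\bZ^d}\psi(\tht+2\pi l)
=\prod_{i=1}^d\Big(1-\frac23\sin^2\frac{\tht_i}2\Big)\le1,\\
\sum_{l\in\bZ^d}|\tht+2\pi l|^2\psi(\tht+2\pi l)\le s(\tht).
\end{gather*}
We apply Jensen's inequality, placing the missing mass $1-\Psi(\tht)$ at $z=0$, and obtain
\[
\sum_{l\in\bZ^d}\ph(|\tht+2\pi l|^2)\,\psi(\tht+2\pi l)\le\ph(s(\tht))\le b(\tht).
\]
Hence $\cE_\ph(F)\le\la_1$. Concavity and monotonicity also give
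\[
1-\Psi\le\min\{1,s/6\}\le\frac{\ph(s)}{\ph(6)}\le\frac b{\ph(6)},
\]
so that $\|F\|^2\ge1-\la_1/\ph(6)$. Therefore $\la_1\ge\mu(\ph,\Om)(1-\la_1/\ph(6))$, which
is the first inequality. The second one follows from Theorem~\ref{th:L}.
\end{proof}

We now return to \eqref{eq:fn}. Given a convex domain $\Om$, choose index sets with
$n\Om\cap\bZ^d\subset J_n\subset n\overline\Om\cap\bZ^d$. For large $n$, let
\[
A_n^\Om\coloneqq T_{J_n}\big(f_n(|\tht|)\big),\qquad
B_n^\Om\coloneqq T_{J_n}\big(f_n(\tht_1)+\dots+f_n(\tht_d)\big).
\]
The first matrix corresponds to isotropic fractional Laplacians, and the second to Riesz
derivatives along the coordinate axes. For $\Om=(0,1)$ and $J_n=\{1,\dots,n\}$, both are
equal to $A_n$. Define $\gamma\in\cB$ and $k_*$ by
\[
\gamma(\sigma^2)\coloneqq\int_1^2\sigma^\alpha\dif\alpha
=\frac{\sigma^2-\sigma}{\log\sigma}\quad(\sigma>0),\qquad
k_*\coloneqq\La_\gamma(\pi^2).
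\]

\begin{theorem}\label{th:mat}
For every convex domain $\Om\subset\bR^d$ there is a constant $C_\Om$ such that, for all
large $n$,
\begin{equation}\label{eq:matL}
n\la_1(B_n^\Om)\ge n\la_1(A_n^\Om)\ge\La_\gamma(\la(\Om))-\frac{C_\Om}n .
\end{equation}
Moreover, $n\la_1(A_n^\Om)\to\mu(\gamma,\Om)$. In particular $n\la_1(A_n)\to k_*$, and if
$\la(\Om)=\pi^2$, then
\begin{equation}\label{eq:range}
k_*\le\lim_{n\to\infty}n\la_1(A_n^\Om)\le\frac{\pi(\pi-1)}{\log\pi}.
\end{equation}
For each $d$ and each value of $\la(\Om)$, the constant $\La_\gamma(\la(\Om))$ in
\eqref{eq:matL} is optimal both for $A_n^\Om$ and for $B_n^\Om$. Every number in
$[k_*,\pi(\pi-1)/\log\pi)$ occurs as the limit in \eqref{eq:range} for a box of some
dimension.
\end{theorem}

\begin{proof}
We have $nf_n(|\tht|)=\gamma_n(n^2|\tht|^2)$, where
$\gamma_n(z)\coloneqq\frac1n\sum_{j=0}^{n-1}z^{1-j/(2n)}$ belongs to $\cB$. Subadditivity
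gives $B_n^\Om\ge A_n^\Om$. Summing the geometric series, with
$x\coloneqq(\log\sigma)/n$, we find
\[
\gamma_n(\sigma^2)=\gamma(\sigma^2)\frac x{1-\e^{-x}}
\ge\gamma(\sigma^2)\Big(1+\frac x2\Big)
=\gamma(\sigma^2)+\frac{\sigma^2-\sigma}{2n}\ge\gamma(\sigma^2)-\frac1{8n}.
\]
Choose $x_0$ and $r>0$ with $x_0+(-r,r)^d\subset\Om$. By convexity, the domain
$\Om_n\coloneqq x_0+(1+\frac1{rn})(\Om-x_0)$ contains
$\overline\Om+(-\frac1n,\frac1n)^d$. By \eqref{eq:scale},
\[
\mu(\gamma_n,\Om_n)\ge\Big(1+\frac1{rn}\Big)^{-2}\mu(\gamma,\Om)-\frac1{8n}.
\]
The term $j=0$ shows that $\gamma_n(6n^2)\ge6n$. Theorem~\ref{th:fin}, with $\ph=\gamma_n$
and $h=1/n$, therefore gives
\begin{equation}\label{eq:liminf}
n\la_1(A_n^\Om)\ge\mu(\gamma,\Om)-\frac{C_\Om}n .
\end{equation}
Now \eqref{eq:matL} follows from Theorem~\ref{th:L}.

Conversely, let $F\in C_c^\infty(\Om)$ have unit norm, and put $y_k\coloneqq F(k/n)$. By
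the Poisson summation formula,
\[
(2\pi)^{-d/2}n^{-d}\,\tilde y(\xi/n)=\sum_{l\in\bZ^d}\hat F(\xi+2\pi nl).
\]
The right side tends to $\hat F(\xi)$. On $[-n\pi,n\pi]^d$ it is
$O((1+|\xi|)^{-d-2})$ uniformly in $n$, because $\hat F$ is a Schwartz function. Also
$\gamma_n(z)\le1+z$ and $\gamma_n\to\gamma$ pointwise. By dominated convergence, the
Rayleigh quotients of $nA_n^\Om$ and $nB_n^\Om$ at $y$ tend, respectively, to
\[
\cE_\gamma(F)\qquad\text{and}\qquad\sum_{i=1}^d\int_{\bR^d}\gamma(\xi_i^2)|\hat F|^2\dif\xi .
\]
The first limit and \eqref{eq:liminf} prove that $n\la_1(A_n^\Om)\to\mu(\gamma,\Om)$. Both
limits and \eqref{eq:slab}, after rescaling, prove the optimality of \eqref{eq:matL}. The
remaining claims follow from Theorems~\ref{th:U} and \ref{th:sharp}(iii), since
$\gamma(\pi^2)=\pi(\pi-1)/\log\pi$.
\end{proof}

\begin{remark}
We compare the results with the literature. The convergence of rescaled extreme eigenvalues
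to those of a continuous operator is classical for fixed symbols \cite{Pa61,Wi63}. The point
of Theorem~\ref{th:mat} is the extremality of $k_*$ and the exact range of the limit. To our
knowledge, \eqref{eq:CS} was the best lower bound in terms of $\la(\Om)$ valid for the whole
class $\cB$. The recent Dirichlet--Neumann bracketing \cite{KwWs26,Ws26} gives the lower
bound zero for the first eigenvalue. Finally, a convex domain of inradius $r$ satisfies
$\la(\Om)\ge\pi^2/(4r^2)$ \cite{He60,Pr81}. Hence Theorem~\ref{th:L} implies
$\mu(\ph,\Om)\ge\mu(\ph,(-r,r))$, which for the fractional Laplacian is the inradius bound
of \cite{BaLa01,Me02}.
\end{remark}

\section{Few selected examples}\label{sc:ex}

This section has two parts. In the first we compare constants. Theorem~\ref{th:c} gives
\[
k_*\ge c_*\,\frac{\pi(\pi-1)}{\log\pi}\approx3.40,
\]
which already exceeds $k_2\approx2.2945$. Table~\ref{tb:k} reproduces values computed in
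\cite[Table 1]{BoGr21}. They indicate that $k_*\approx5.07$; this figure is a numerical
observation and is not used in any proof. Thus the interval $[2.2945,12.9301]$, obtained in
\cite{BoGS21} for $\Om=(0,1)$, is replaced by an interval which is approximately
$[5.07,5.88]$. The new one is the smallest closed interval containing
$\lim n\la_1(A_n^\Om)$ for all convex domains of all dimensions with $\la(\Om)=\pi^2$.

\begin{table}[ht]
\centering
{\footnotesize\begin{tabular}{|c|cccccc|}
\hline
$n$ & 64 & 128 & 256 & 512 & 1024 & 2048\\ \hline
$n\la_1(A_n)$ & 5.0392 & 5.0534 & 5.0607 & 5.0644 & 5.0663 & 5.0673\\
\hline
\end{tabular}}
\caption{The normalized smallest eigenvalue of $A_n$, from \cite{BoGr21}.}\label{tb:k}
\end{table}

For a single order $\alpha\in(0,2]$, Theorem~\ref{th:L} reads
\[
\mu(z^{\alpha/2},\Om)\ge\Big(\frac2\pi\Big)^{\alpha}\mu\big(z^{\alpha/2},(-1,1)\big)\,
\la(\Om)^{\alpha/2}.
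\]
It is known that $\mu(\sqrt z,(-1,1))=1.15777\ldots$ \cite{KuKw10}, so the sharp constant
for $\alpha=1$ is approximately $0.7371$. On the unit cube of $\bR^d$ the resulting lower
bound is about $2.3155\sqrt d$, whereas \eqref{eq:CS} gives $1.5708\sqrt d$ and the inradius
bound gives $2.3155$.

In the second part we examine the two hypotheses of Theorem~\ref{th:L}.

\begin{example}[Orders above $2$]
Let $\ph(z)=z^{\alpha/2}$ with $\alpha>2$, and define $\mu$ and $\La_\ph$ as before. On $I$
the infimum is attained, by Rellich's theorem, at some $F\in H_0^1(I)$. The strict form of
Jensen's inequality gives $\La_\ph(1)>\|F'\|^\alpha\ge1$. Choose $\chi\in C_c^\infty(I)$ of
unit norm with $\|\chi'\|^\alpha<\La_\ph(1)$. The cube $Q_d=(\sqrt d\,I)^d$ has
$\la(Q_d)=1$. The test function $\prod_id^{-1/4}\chi(x_i/\sqrt d)$ has unit norm and energy
\[
\mathbb E\Big[\Big(\frac1d\sum_{i=1}^d\zeta_i^2\Big)^{\alpha/2}\Big],
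\]
where the $\zeta_i$ are independent random variables with density $|\hat\chi|^2$. By the law
of large numbers in $L^{\alpha/2}$, this tends to $\|\chi'\|^\alpha$. Hence, for every
$\alpha>2$, inequality \eqref{eq:main} fails in all sufficiently large dimensions.
\end{example}

\begin{example}[Nonconvex domains]
Let $d\ge2$, and let $\ph\in\cB$ satisfy $\ph(z)=o(z)$ as $z\to\infty$, as $\gamma$ does.
We use a standard consequence of the homogenization theorem of Cioranescu and Murat
\cite{CiMu97}. From any cube $Q$ one can remove periodic arrays of small closed balls so
that the remaining sets $Q^\varepsilon$ satisfy $\la(Q^\varepsilon)\to\la(Q)+1$, and their
normalized nonnegative Dirichlet ground states $u_\varepsilon$ converge in $L^2$ to the
ground state $u$ of $Q$. The $u_\varepsilon$ are bounded in $H^1$ and $\ph(z)=o(z)$, so
$\cE_\ph(u_\varepsilon)\to\cE_\ph(u)\le\ph(\la(Q))$. Taking $Q$ large, we obtain bounded
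open sets with $\la(\Om)\ge1$ and arbitrarily small $\mu(\ph,\Om)$.
\end{example}

\section{Conclusions}\label{sc:final}

For positive mixtures of fractional Laplacians of orders at most $2$ on bounded convex
domains, we have determined how much the first eigenvalue of the Laplacian says about the
smallest eigenvalue of the nonlocal operator. The interval gives the optimal lower bound in
every dimension, and high-dimensional cubes give the optimal dimension-free upper bound.
Both statements pass to the isotropic $d$-level versions of the matrices of \cite{BoGS21},
and the lower one also to the coordinatewise versions. This answers, on convex domains, the
spectral part of the challenge posed there; the design of $d$-level solvers is not
addressed here. We leave two questions open. The first is whether the $k$th eigenvalue of
$\ph(-\Delta)$ on a convex domain is at least $\La_\ph$ evaluated at the $k$th Dirichlet
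eigenvalue of the Laplacian. The second is whether Theorem~\ref{th:L} holds for Bernstein
functions that are not complete, such as $1-\e^{-z}$.

\begin{thebibliography}{99}

\bibitem{BaLa01}
{\sc Ba\~nuelos, R., Lata{\l}a, R., and M\'endez-Hern\'andez, P.J.}
A Brascamp--Lieb--Luttinger-type inequality and applications to symmetric stable processes.
{\em Proc. Amer. Math. Soc. 129\/} (2001), 2997--3008.

\bibitem{BoGr21}
{\sc Bogoya, M., Grudsky, S.M., Mazza, M., and Serra-Capizzano, S.}
On the extreme eigenvalues and asymptotic conditioning of a class of Toeplitz
matrix-sequences arising from fractional problems. {\em arXiv:2112.02685\/} (2021).

\bibitem{BoGS21}
{\sc Bogoya, M., Grudsky, S.M., Serra-Capizzano, S., and Tablino-Possio, C.}
Fine spectral estimates with applications to the optimally fast solution of large FDE linear
systems. {\em arXiv:2112.02681\/} (2021).

\bibitem{BrLi76}
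{\sc Brascamp, H.J., and Lieb, E.H.}
On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including
inequalities for log concave functions, and with an application to the diffusion equation.
{\em J. Funct. Anal. 22\/} (1976), 366--389.

\bibitem{ChSo05}
{\sc Chen, Z.-Q., and Song, R.}
Two-sided eigenvalue estimates for subordinate processes in domains.
{\em J. Funct. Anal. 226\/} (2005), 90--113.

\bibitem{CiMu97}
{\sc Cioranescu, D., and Murat, F.}
A strange term coming from nowhere. In {\em Topics in the Mathematical Modelling of
Composite Materials}. Birkh\"auser, Boston, 1997, pp.~45--93.

\bibitem{De04}
{\sc DeBlassie, R.D.}
Higher order PDEs and symmetric stable processes.
{\em Probab. Theory Related Fields 129\/} (2004), 495--536.

\bibitem{DP26}
{\sc Della Pietra, F.}
An optimal inequality between nonlinear eigenvalues in convex sets.
{\em arXiv:2610.25162\/} (2026).

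\bibitem{DeFe26}
{\sc De Nitti, N., Fern\'andez-Real, X., Grube, F., and Prasad, H.}
Superharmonicity of the fractional ground state. {\em arXiv:2608.11686\/} (2026).

\bibitem{FaLi18}
{\sc Fan, W., and Liu, F.}
A numerical method for solving the two-dimensional distributed order space-fractional
diffusion equation on an irregular convex domain.
{\em Appl. Math. Lett. 77\/} (2018), 114--121.

\bibitem{Fr18}
{\sc Frank, R.L.}
Eigenvalue bounds for the fractional Laplacian: a review. {\em arXiv:1603.09736\/} (2016).

\bibitem{He60}
{\sc Hersch, J.}
Sur la fr\'equence fondamentale d'une membrane vibrante: \'evaluations par d\'efaut et
principe de maximum. {\em Z. Angew. Math. Phys. 11\/} (1960), 387--413.

\bibitem{KuKw10}
{\sc Kulczycki, T., Kwa\'snicki, M., Ma{\l}ecki, J., and St\'os, A.}
Spectral properties of the Cauchy process on half-line and interval.
{\em Proc. Lond. Math. Soc. 101\/} (2010), 589--622.

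\bibitem{Kw11}
{\sc Kwa\'snicki, M.}
Spectral analysis of subordinate Brownian motions on the half-line.
{\em Studia Math. 206\/} (2011), 211--271.

\bibitem{KwWs26}
{\sc Kwa\'snicki, M., and Wszo{\l}a, J.}
Dirichlet--Neumann bracketing for nonlocal operators. {\em arXiv:2609.24892\/} (2026).

\bibitem{MaSe21}
{\sc Mazza, M., Serra-Capizzano, S., and Usman, M.}
Symbol-based preconditioning for Riesz distributed-order space-fractional diffusion
equations. {\em Electron. Trans. Numer. Anal. 54\/} (2021), 499--513.

\bibitem{Me02}
{\sc M\'endez-Hern\'andez, P.J.}
Brascamp--Lieb--Luttinger inequalities for convex domains of finite inradius.
{\em Duke Math. J. 113\/} (2002), 93--131.

\bibitem{Pa61}
{\sc Parter, S.V.}
Extreme eigenvalues of Toeplitz forms and applications to elliptic difference equations.
{\em Trans. Amer. Math. Soc. 99\/} (1961), 153--192.

\bibitem{Pr73}
{\sc Pr\'ekopa, A.}
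On logarithmic concave measures and functions.
{\em Acta Sci. Math. (Szeged) 34\/} (1973), 335--343.

\bibitem{Pr81}
{\sc Protter, M.H.}
A lower bound for the fundamental frequency of a convex region.
{\em Proc. Amer. Math. Soc. 81\/} (1981), 65--70.

\bibitem{ScSo12}
{\sc Schilling, R.L., Song, R., and Vondra\v{c}ek, Z.}
{\em Bernstein functions: theory and applications}, 2nd ed. De Gruyter, Berlin, 2012.

\bibitem{Wi63}
{\sc Widom, H.}
Extreme eigenvalues of $N$-dimensional convolution operators.
{\em Trans. Amer. Math. Soc. 106\/} (1963), 391--414.

\bibitem{Ws26}
{\sc Wszo{\l}a, J.}
Eigenvalues of Hermitian Toeplitz matrices with Fisher--Hartwig symbols.
{\em arXiv:2610.01498\/} (2026).

\end{thebibliography}
\end{document}
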